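# FISTA without Friction: A Short Proof of the $O(1/k^2)$ Rate for Convex Composite Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the theorem of Beck and Teboulle on the global rate of FISTA, for solvable convex problems whose objective is a function with Lipschitz gradient plus a possibly nonsmooth term. We prove it by one change of variables, a dilation about a minimizer. In the new variables the extrapolation step is motion at constant velocity, the rescaled objectives can only decrease, and the rate follows from comparing each iterate with its predecessor. The resulting energy is the classical Lyapunov function. What becomes simpler is its derivation, in which no comparison point or auxiliary sequence has to be designed. The original constants are recovered for both stepsize rules. For backtracking this needs a bound on the initial estimate $L_0$, which is tacit in the original theorem and cannot be dropped.

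**Key words.** FISTA, proximal gradient method, global rate of convergence, dilated coordinates, energy decay

**AMS subject classifications.** 90C25, 90C06, 65K05

## 1. Introduction

A standard way to recover a sparse signal from noisy linear measurements is to minimize $\|Ax-b\|^2+\lambda\|x\|_1$. This is an instance of the convex problem

$$\min_x\ \{F(x)\equiv f(x)+g(x)\}, \tag{1.1}$$

where $f$ and $g$ are convex, $\nabla f$ has Lipschitz constant $L(f)$, and a minimizer $x^*$ is assumed to exist. In imaging applications the dimension is so large that (1.1) is usually solved by first order methods.

**1.1. Background.** Beck and Teboulle [3] extended Nesterov's accelerated gradient method [10] to (1.1). Their main result [3, Theorem 4.4] states that the resulting algorithm, FISTA, satisfies

$$F(x_k)-F(x^*)\le \frac{2\alpha L(f)\|x_0-x^*\|^2}{(k+1)^2},\qquad k\ge1. \tag{1.2}$$

Here $\alpha=1$ for a constant stepsize, and $\alpha=\eta$ for backtracking with factor $\eta$ from an initial estimate $L_0\le\eta L(f)$. The condition on $L_0$ is used without mention in [3, Remark 3.2], and Example 4.2 shows that it cannot be omitted.

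The proof in [3] applies a one-step inequality at two points, combines the results with suitable weights, and completes a square. A recursion for an auxiliary vector then emerges.

**1.2. Contribution.** Our proof rests on one substitution. Place the origin at $x^*$, normalize $F(x^*)=0$, and let $t_k$ be the FISTA parameters. The aim is to bound $t_k^2F(x_k)$, and we multiply the iterate by the same factor:

$$X_k=t_k^2x_k.$$

Regard $X_k$ as the position of a particle at time $\tau=t_k^2$, in a potential proportional to $\tau F(X/\tau)$. Then two things happen.

- The extrapolation step of FISTA says that the particle keeps its velocity.
- By convexity, the potential can only sink as $\tau$ grows.

Hence the total energy never increases. The particle starts at the bottom of the potential, so its potential energy never exceeds its initial kinetic energy. This gives (1.2).

**1.3. Some earlier short proofs.** The shortest proofs of (1.2) that we know follow Tseng [14] and Chambolle and Dossal [4]; see [2, Appendix A] for a recent account. They introduce a comparison point and an auxiliary sequence,

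$$w_k=\Bigl(1-\frac1{t_k}\Bigr)x_{k-1}+\frac1{t_k}x^*,\qquad z_k=t_kx_k-(t_k-1)x_{k-1}. \tag{1.3}$$

They then apply the one-step inequality at $w_k$ and check that a weighted sum of $F(x_k)-F(x^*)$ and $\|z_k-x^*\|^2$ decreases. For smooth problems, Kovalev and Borodich [9, section 4.2] read this as a gradient step in $z$ on a rescaled function that is recentered at the current iterate; see also [5, section 4.5]. Other proofs use conjugate functions [6] or performance estimation [8].

The dilation is not our idea. Suh, Roh, and Ryu [12] used it to derive a conservation law for the differential equation of Su, Boyd, and Candès [11]. Energy decay for inertial proximal methods is also well known; see Alvarez [1]. Our observation, which we have not seen recorded, is that the dilation works exactly for FISTA itself, including the nonsmooth term and backtracking.

The simplification we claim is the following. The proofs in [14, 4, 2] need a comparison point, an auxiliary sequence, and a Lyapunov function, chosen to fit one another. After our one substitution these are just the previous position, the velocity, and kinetic plus potential energy. In contrast with [9], the rescaled functions $t_k^2F(\cdot/t_k^2)$ do not depend on the iterates, and they are ordered pointwise.

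The gain is one of structure. Undoing the substitution returns the inequalities of [4] (Remark 3.2). If simplicity is measured only by the number of inequalities used, our proof ties with the best known ones and does not beat them.

**1.4. Outline of the paper.** Section 2 states the assumptions and proves two standard facts, so that no result of [3] is assumed. Section 3 contains the change of variables and the proof of the rate. Section 4 gives two examples concerning the constants.

*Notation.* We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm on $\mathbb R^n$.

## 2. The building blocks of the proof

**2.1. The model and its approximation.** We assume throughout that

- $g:\mathbb R^n\to(-\infty,+\infty]$ is proper, closed, and convex;
- $f:\mathbb R^n\to\mathbb R$ is convex and differentiable, and $L(f)>0$ is a Lipschitz constant of $\nabla f$;
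- $F=f+g$ has a minimizer.

This includes the setting of [3], where $g$ is finite and continuous. For $L>0$ let

$$Q_L(x,y):=f(y)+\langle\nabla f(y),x-y\rangle+\frac L2\|x-y\|^2+g(x).$$

The function $Q_L(\cdot,y)$ is proper, closed, and strongly convex, so it has a unique minimizer $p_L(y)$. We call $L$ *admissible at $y$* if

$$F(p_L(y))\le Q_L(p_L(y),y).$$

**2.2. Two standard facts.** The first fact serves only to control the stepsizes.

**Lemma 2.1.** *Every $L\ge L(f)$ is admissible at every $y$.*

*Proof.* With $d=p_L(y)-y$,

$$f(y+d)-f(y)-\langle\nabla f(y),d\rangle=\int_0^1\langle\nabla f(y+sd)-\nabla f(y),d\rangle\,ds\le\frac L2\|d\|^2.\qquad\blacksquare$$

The second is the one-step inequality, a well-known equivalent form of [3, Lemma 2.3].

**Lemma 2.2.** *Let $L$ be admissible at $y$, and let $p=p_L(y)$. Then for every $x$,*

$$F(p)+\frac L2\|p-x\|^2\le F(x)+\frac L2\|y-x\|^2. \tag{2.1}$$

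*Proof.* The function $q=Q_L(\cdot,y)$ is a convex function plus $\frac L2\|\cdot\|^2$, and $p$ minimizes it. Thus for $0<s<1$,

$$q(p)\le q(p+s(x-p))\le(1-s)q(p)+sq(x)-\frac L2s(1-s)\|p-x\|^2.$$

Subtract $(1-s)q(p)$, divide by $s$, and let $s\to0$ to get $q(p)+\frac L2\|p-x\|^2\le q(x)$. Finally, $F(p)\le q(p)$ by admissibility, and $q(x)\le F(x)+\frac L2\|y-x\|^2$ by convexity of $f$. ∎

We read (2.1) as an energy inequality. A particle at $x$ would coast to $y$, but the force takes it to $p$. Its potential plus kinetic energy does not increase in the process.

## 3. The global convergence rate of FISTA

The two versions of the algorithm in [3] can be stated together.

> **FISTA**
>
> **Step 0.** Choose $x_0\in\mathbb R^n$ and set $y_1=x_0$, $t_1=1$. For backtracking, also choose $L_0>0$ and $\eta>1$.
>
> **Step $k$** ($k\ge1$). For a constant stepsize, set $L_k=L(f)$. For backtracking, let $L_k$ be the first of $L_{k-1},\eta L_{k-1},\eta^2L_{k-1},\dots$ that is admissible at $y_k$. Then set
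>
> $$x_k=p_{L_k}(y_k), \tag{3.1}$$
> $$t_{k+1}=\frac{1+\sqrt{1+4t_k^2}}2, \tag{3.2}$$
> $$y_{k+1}=x_k+\frac{t_k-1}{t_{k+1}}(x_k-x_{k-1}). \tag{3.3}$$

By Lemma 2.1, both rules yield an $L_k$ admissible at $y_k$, and clearly $L_{k+1}\ge L_k$. If backtracking gives $L_k>L_{k-1}$, then $L_k/\eta$ was rejected, so $L_k<\eta L(f)$. Hence

$$L_k\le\alpha L(f),\qquad \alpha:=\begin{cases}1&\text{for a constant stepsize},\\ \max\{\eta,\,L_0/L(f)\}&\text{for backtracking}.\end{cases} \tag{3.4}$$

Put $t_0=0$. By (3.2), $t_{k+1}$ solves $t^2-t=t_k^2$ and is at least $t_k+\frac12$. Therefore

$$t_k^2=t_{k-1}^2+t_k,\qquad t_k\ge\frac{k+1}2\qquad(k\ge1). \tag{3.5}$$

We now change variables. Fix a minimizer $x^*$. The algorithm commutes with translations and ignores additive constants, so we may assume that $x^*=0$ and $F(0)=0$. Define

$$X_k:=t_k^2x_k,\qquad Y_k:=t_k^2y_k,\qquad U_k(X):=\frac{t_k^2}{L_k}F\Bigl(\frac X{t_k^2}\Bigr).$$

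The particle starts from $X_0=0$ and is at $X_k$ at time $t_k^2$. By (3.5), step $k$ lasts $t_k$ units of time, so the velocity during that step is

$$V_k:=\frac{X_k-X_{k-1}}{t_k}.$$

The initial velocity is $V_0:=x_0$.

**Lemma 3.1.** *With this normalization, for either stepsize rule and every $k\ge1$,*

(a) *extrapolation preserves the velocity: $Y_k=X_{k-1}+t_kV_{k-1}$;*

(b) *the potential sinks: $U_{k+1}\le U_k$ on $\mathbb R^n$.*

*Proof.* (a) For $k=1$ this says $y_1=x_0$. For $k\ge1$, (3.5) gives $V_k=x_k+(t_k-1)(x_k-x_{k-1})$. Multiplying (3.3) by $t_{k+1}^2$ therefore yields

$$Y_{k+1}=t_{k+1}^2x_k+t_{k+1}(V_k-x_k)=X_k+t_{k+1}V_k.$$

(b) Since $F$ is convex with minimum $F(0)=0$, we have $0\le F(\theta x)\le\theta F(x)$ for $0<\theta\le1$. Thus $\tau F(X/\tau)$ is nonnegative and nonincreasing in $\tau>0$. Both $t_k^2$ and $L_k$ are nondecreasing, and the claim follows. ∎

The rate now follows from energy decay.

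**Theorem 3.2.** *Under the assumptions of section 2.1, let $\{x_k\}$ be generated by FISTA with either stepsize rule, and let $\alpha$ be given by (3.4). Then for every minimizer $x^*$ and every $k\ge1$,*

$$F(x_k)-F(x^*)\le\frac{L_k\|x_0-x^*\|^2}{2t_k^2}\le\frac{2\alpha L(f)\|x_0-x^*\|^2}{(k+1)^2}. \tag{3.6}$$

*In particular, (1.2) holds with $\alpha=1$ for a constant stepsize, and with $\alpha=\eta$ for backtracking from $L_0\le\eta L(f)$.*

*Proof.* Normalize as above and apply (2.1) at the previous position, that is, with $x=X_{k-1}/t_k^2$, $y=y_k$, and $L=L_k$. Then $p-x=V_k/t_k$ by definition, and $y-x=V_{k-1}/t_k$ by Lemma 3.1(a). Multiplying by $t_k^2/L_k$ gives

$$U_k(X_k)+\tfrac12\|V_k\|^2\le U_k(X_{k-1})+\tfrac12\|V_{k-1}\|^2. \tag{3.7}$$

By Lemma 3.1(b), the left side is therefore nonincreasing in $k$. For $k=1$ the right side equals $\frac12\|x_0\|^2$. Hence

$$\frac{t_k^2}{L_k}F(x_k)=U_k(X_k)\le\tfrac12\|x_0\|^2.$$

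This is the first inequality in (3.6). The second follows from (3.4) and (3.5). ∎

Consequently, $F(x_k)-F(x^*)\le\varepsilon$ for every $k\ge1$ with $k+1\ge\|x_0-x^*\|\sqrt{2\alpha L(f)/\varepsilon}$. The proof is unchanged in a real Hilbert space.

*Remark 3.1.* The same picture accounts for the parameters of FISTA. Take arbitrary time steps $h_k>0$, elapsed times $\tau_k=h_1+\dots+h_k$, positions $X_k=\tau_kx_k$, and velocities $V_k=(X_k-X_{k-1})/h_k$. Rescaling (2.1) as above produces the kinetic term $\frac12(h_k^2/\tau_k)\|V_k\|^2$. The particle has mass one at every step exactly when $\tau_k=h_k^2$ for all $k$. This forces $h_1=1$ and the recursion (3.2). Coasting at constant velocity is then the rule (3.3).

*Remark 3.2.* In the notation of (1.3), $X_{k-1}/t_k^2=w_k-x^*$ and $V_k=z_k-x^*$. So the energy in (3.7) is half the quantity that decreases in [3, Lemma 4.1], and Lemma 3.1(b) takes the place of the convexity inequality at $w_k$ in [4]. The function $\tau F(X/\tau)$ is the perspective of $F$, and its monotonicity in $\tau$ is the familiar monotonicity of difference quotients of a convex function; see [7].

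## 4. Examples

Neither example is needed for the proof. The first shows that the factor 2 in (1.2) cannot be lowered. One-dimensional linear instances of this kind are known from performance estimation [13]. In our variables the instance is a ball thrown upward under constant gravity.

**Example 4.1 (the factor 2).** Fix $N\ge1$ and put $c=1/t_N^2$. On $\mathbb R$ take $f=0$ with Lipschitz constant $L(f)=1$, $g(x)=c|x|$, $x_0=1$, and a constant stepsize. Then $U_k(X)=c|X|$ for all $k$, and $X_k$ is obtained by soft-thresholding $Y_k$ at level $ct_k^2$.

We claim that $X_k\ge0$ and $V_k=1-ct_k^2$ for $0\le k\le N$. This holds for $k=0$. If it holds for $k-1$, where $k\le N$, then Lemma 3.1(a) and (3.5) give

$$Y_k-ct_k^2=X_{k-1}+t_k(1-ct_k^2)\ge0.$$

This number is therefore $X_k$, which proves the claim.

By (3.5), $\sum_{k=1}^Nt_k=t_N^2$ and $2t_k^3=t_k^4-t_{k-1}^4+t_k^2$. Hence

$$t_N^2F(x_N)=c\sum_{k=1}^Nt_k(1-ct_k^2)=\frac12-\frac1{2t_N^4}\sum_{k=1}^Nt_k^2\ \ge\ \frac12\Bigl(1-\frac1{t_N}\Bigr).$$

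Since $t_{k+1}-t_k\to\frac12$, we have $2t_N/(N+1)\to1$. Together with (3.6), this shows that $(N+1)^2F(x_N)\to2$ along this family of problems.

**Example 4.2 (the condition on $L_0$).** On $\mathbb R$ take $f(x)=x^2/2$, $g=0$, and $x_0=1$, so that $L(f)=1$. Run backtracking with $\eta=2$ and $L_0=100$. Then $L_k=100$ for all $k$, $y_2=x_1=0.99$, and $x_2=0.99^2$. Thus

$$F(x_2)-F(x^*)=\tfrac12(0.99)^4>0.48>\frac49=\frac{2\eta L(f)\|x_0-x^*\|^2}{(2+1)^2}.$$

So (1.2) with $\alpha=\eta$ fails for unrestricted $L_0$. Theorem 3.2, with $\alpha$ as in (3.4), covers every $L_0>0$.
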